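\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\C{\mathbb{C}}\def\R{\mathbb{R}}\def\K{\mathbb{K}}\def\F{\mathbb{F}}
\def\xx{\boldsymbol{x}}\def\yy{\boldsymbol{y}}\def\zz{\boldsymbol{z}}
\def\uu{\boldsymbol{u}}\def\vv{\boldsymbol{v}}\def\ww{\boldsymbol{w}}
\def\ee{\boldsymbol{e}}\def\ff{\boldsymbol{f}}\def\sss{\boldsymbol{s}}
\def\UU{\boldsymbol{U}}\def\VV{\boldsymbol{V}}\def\WW{\boldsymbol{W}}
\def\MM{\boldsymbol{M}}\def\FF{\boldsymbol{F}}\def\II{\boldsymbol{I}}
\def\xxi{\boldsymbol{\xi}}\def\ppsi{\boldsymbol{\psi}}\def\oo{\boldsymbol{0}}
\def\MPE{\mathrm{MPE}}\def\RRE{\mathrm{RRE}}
\newcommand{\sem}[1]{[\![#1]\!]}

\begin{document}
\title{\bf On the Convergence Rates of Minimal Polynomial and Reduced Rank Extrapolation for Smooth Nonlinear Iterations}
\author{Claude}
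\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Minimal Polynomial Extrapolation (MPE) and Reduced Rank Extrapolation (RRE) turn the iterates $\xx_{m+1}=\ff(\xx_m)$ into approximations $\sss_{n,k}=\sum_{i=0}^k\gamma_i\xx_{n+i}$ to a fixed point $\sss$. For general nonlinear $\ff$, convergence as $n\to\infty$ has been known only under an unproved hypothesis that keeps the $\gamma_i$ bounded. We give a theory that needs no such hypothesis. Let $\ff$ be $C^\infty$ on a real domain or holomorphic on a complex one. Assume that its Jacobian at $\sss$ has spectral radius less than one and a minimal polynomial with at least $k$ nonzero roots. We prove that, for almost every $\xx_0$ near $\sss$ and in every weighted inner product, the $\gamma_i$ of RRE grow at most polynomially in $n$, and
$$\lim_{n\to\infty}\|\sss_{n,k}-\sss\|^{1/n}\le|\mu_{\min(k,\kappa)+1}|<1 .$$
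Here $\mu_1,\mu_2,\ldots$ are the products of eigenvalues that occur in the expansion of the iterates, and $\kappa$ is an index determined by $\ff$. For all weights outside a proper algebraic set, which is empty under a gap condition, the same holds for MPE and there is equality for both methods. The rate then stops improving at order $\kappa$. Counterexamples show that ``almost every'' cannot be replaced by ``every'', and that $C^\infty$ cannot be replaced by $C^r$ for any fixed $r$.
\end{abstract}

\noindent{\bf Mathematics Subject Classification:} 65B05, 65H10, 37C05.

\medskip\noindent{\bf Keywords and expressions:} Vector extrapolation methods, minimal polynomial extrapolation (MPE), reduced rank extrapolation (RRE), nonlinear systems, convergence, stability.

\section{Introduction}\label{se1}

{\em Minimal Polynomial Extrapolation} (MPE) \cite{CJ} and {\em Reduced Rank Extrapolation} (RRE) \cite{KS,Ed,Me} are standard devices for speeding up a fixed-point iteration $\xx_{m+1}=\ff(\xx_m)$; see the surveys \cite{SFS,Jb}. Put $\uu_m=\xx_{m+1}-\xx_m$. Each method approximates the fixed point $\sss$ by a vector
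\begin{equation}\label{eq:s}
\sss_{n,k}=\sum_{i=0}^k\gamma_i\xx_{n+i},\qquad\sum_{i=0}^k\gamma_i=1,
\end{equation}
with the $\gamma_i$ chosen to make $\phi_{n,k}=\sem{\sum_i\gamma_i\uu_{n+i}}$ small in a weighted norm.

Sidi \cite{Si17} proved that the two methods are tied together by identities valid for arbitrary sequences. He inferred that they succeed or fail together on nonlinear systems as well. That inference treats $\phi_{n,k}$ as a stand-in for the true residual, and so raises three questions. Do the methods converge on nonlinear systems? Do their {\em true} errors decay at the same rate? Does $\phi_{n,k}$ measure that rate? We study these questions for fixed $k$ and $n\to\infty$.

For linear $\ff$, this limit is well understood through the work of Sidi \cite{Si86,Si94} and Sidi and Bridger \cite{SB}: the error is governed by the $(k+1)$st largest eigenvalue. That theory also covers other sequences with an expansion $\xx_m\sim\sss+\sum_j\vv_j\mu_j^m$, provided the relevant $\vv_j$ are linearly independent. A nonlinear iteration has such an expansion, but in general with infinitely many $\vv_j$ in a finite-dimensional space, and with growing groups of $\mu_j$ of equal modulus when complex conjugate eigenvalues are present. Independence can therefore not be taken for granted.

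The closest earlier work on nonlinear $\ff$ is Sidi's study \cite{Si20}. For $\ff\in C^2$, it bounds the error of RRE by that of the linearized problem plus $O(\|\xx_n-\sss\|^2)$. It assumes that the matrices $[\,\yy_n\,|\,\FF\yy_n\,|\cdots|\,\FF^{k-1}\yy_n\,]$ have bounded pseudoinverses, where $\FF=\ff'(\sss)$ and $\yy_n=(\xx_n-\sss)/\|\xx_n-\sss\|$. This forces the $\gamma_i$ to be bounded, and whether it can be avoided is left open there. For $k\ge2$, the assumption fails whenever the direction of $\yy_n$ tends to that of an eigenvector. Hypotheses of a similar kind occur in the analysis of cycling by Jbilou and Sadok \cite{JS91} and of Anderson acceleration by Toth and Kelley \cite{TK}. Scieur, d'Aspremont, and Bach \cite{SAB} control the coefficients by adding a regularization, which changes the method.

Our main result, Theorem \ref{th:main}, concerns the unmodified methods and a smooth $\ff$ with an attracting fixed point. It allows resonances, Jordan blocks, equal moduli, dependent $\vv_j$, and singular $\FF$. We attach to $\ff$ numbers $\delta_1\ge\delta_2\ge\cdots$ and an index $\kappa$. We require only that $\delta_k>0$, which holds if the minimal polynomial of $\FF$ has $k$ nonzero roots. Then, for almost every $\xx_0$ near $\sss$ and all weights outside a proper algebraic set, both methods satisfy
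\begin{equation}\label{eq:intro}
\|\sss_{n,k}-\sss\|^{1/n}\to|\mu_{\min(k,\kappa)+1}|,\qquad\phi_{n,k}^{1/n}\to\delta_{k+1}.
\end{equation}
For RRE, the first limit exists and is at most the stated value for every weight. The two limits in \eqref{eq:intro} agree when $k<\kappa$. When $k\ge\kappa$ and $\mu_{\kappa+1}\neq0$, the second is strictly smaller, so $\phi_{n,k}$ understates the error by an exponential factor.

The work has three parts:
\begin{enumerate}
\item In Section \ref{se2}, we show that the rate at which a function decays along almost every orbit is a non-Archimedean absolute value. This turns small denominators into a matter of algebra.
\item In Section \ref{se3}, we analyze MPE and RRE over the resulting field and prove the main theorem.
\item In Section \ref{se4}, we compare the rates with those of the linear theory, evaluate them for generic $\ff$, and give the counterexamples.
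\end{enumerate}

We work in $\K^N$, where $\K=\R$ or $\C$, with $\langle\yy,\zz\rangle=\yy^*\MM\zz$ and $\sem{\zz}=\langle\zz,\zz\rangle^{1/2}$. The {\em weight} $\MM\in\K^{N\times N}$ is hermitian positive definite. The Euclidean norm is $\|\cdot\|$. For $\tau>0$, we write $a_n\doteq\tau^n$ if there is a $C$ such that
$$n^{-C}\tau^n\le a_n\le n^C\tau^n\quad\text{for all large }n .$$
For $\tau=0$, the notation means that $a_n^{1/n}\to0$.

RRE minimizes $\phi_{n,k}$ subject to $\sum_i\gamma_i=1$. MPE minimizes $\sem{\sum_ic_i\uu_{n+i}}$ subject to $c_k=1$ and sets $\gamma_i=c_i/\sum_jc_j$; it exists when $\sum_jc_j\ne0$. We shall use two known results.

\begin{theorem}[Sidi \cite{Si17}]\label{th:sidi}
Let $\uu_n,\ldots,\uu_{n+k-1}$ be linearly independent and let $\sss^\MPE_{n,k}$ exist. Then
$$\sss^\RRE_{n,k}=t\,\sss^\RRE_{n,k-1}+(1-t)\,\sss^\MPE_{n,k},\qquad t=\big(\phi^\RRE_{n,k}/\phi^\RRE_{n,k-1}\big)^2 .$$
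\end{theorem}

If $\uu_{n+k}$ depends on its $k$ predecessors, then $t=0$ and the theorem says that the two methods coincide.

\begin{theorem}[Sublevel set estimate; see \cite{CCW}]\label{th:vdc}
Let $j\ge1$, and let $h$ be a real smooth function with $|h^{(j)}|\ge c>0$ on an interval. Then the subset where $|h|\le\eta$ has measure at most $C_j(\eta/c)^{1/j}$, with $C_j$ depending only on $j$.
\end{theorem}

\section{Rates of decay along orbits}\label{se2}

\subsection{General preliminaries}

Except in Section \ref{sse:counter}, we assume the following.
\begin{quote}
The map $\ff$ is defined near its fixed point $\sss\in\K^N$. It is $C^\infty$ if $\K=\R$ and holomorphic if $\K=\C$. The spectral radius $\rho$ of $\FF=\ff'(\sss)$ is less than $1$.
\end{quote}
We take $\sss$ as the origin, and use real coordinates when speaking of derivatives and Lebesgue measure. Fix $\theta\in(\rho,1)$. In a suitable Euclidean norm, $\|\ff'\|\le\theta$ on a closed ball $B$ about $\sss$, so $\ff(B)\subset B$.

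Every derivative of the iterate $\ff^n$ is $O(\theta^n)$ on $B$. Indeed, by the chain rule and induction on $l\ge2$, the supremum $a_n$ of the norm of the $l$th derivative satisfies $a_{n+1}\le\theta a_n+O(\theta^{2n})$.

Let $\mathcal R=C^\infty(B;\C)$, and define
$$SA=A\circ\ff,\qquad\Delta=S-1 .$$
Thus $A(\xx_n)=(S^nA)(\xx_0)$. The operator $S$ also acts on the finite-dimensional space $J_m$ of $m$-jets at $\sss$. Its eigenvalues there are $1$, for the constants, and products of eigenvalues of the real Jacobian. If the $m$-jet of $A$ vanishes, then $A=\sum_{|\alpha|=m+1}x^\alpha A_\alpha$ with $A_\alpha\in\mathcal R$, and so
\begin{equation}\label{eq:flat}
\|S^nA\|_{C^l(B)}=O(\theta^{(m+1)n})\quad\text{for every }l.
\end{equation}

For $\mu\ne0$, let $V_\mu\subset\mathcal R$ consist of the functions annihilated by a power of $S-\mu$. The next lemma is in essence classical; the argument goes back to Sternberg \cite{St}, and see also \cite{KR}.

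\begin{lemma}\label{le:split}
Let $\theta^{m+1}<\tau$. Taking $m$-jets maps $\bigoplus_{|\mu|\ge\tau}V_\mu$ bijectively onto the spectral subspace of $J_m$ for the eigenvalues of modulus at least $\tau$. Each $A\in\mathcal R$ has a unique decomposition
$$A=\sum_{|\mu|\ge\tau}A_\mu+A',\qquad A_\mu\in V_\mu,\qquad\limsup_{n\to\infty}\|S^nA'\|_\infty^{1/n}<\tau .$$
\end{lemma}

\begin{proof}
Let $\Psi_0$ be a column of polynomials whose jets form a basis of that spectral subspace. Then $S\Psi_0=\Lambda\Psi_0+Q$, where the eigenvalues of $\Lambda$ have modulus at least $\tau$ and $Q$ has zero $m$-jet. By \eqref{eq:flat},
$$\Psi=\Psi_0+\sum_{j\ge0}\Lambda^{-j-1}S^jQ$$
converges in every $C^l(B)$. It has the same $m$-jet as $\Psi_0$, and $S\Psi=\Lambda\Psi$.

Subtract from $A$ a combination of the entries of $\Psi$ so that the jet of the remainder $A'$ lies in the complementary spectral subspace. Then $p(S)A'$ has zero $m$-jet for a monic polynomial $p$ whose zeros have modulus less than $\tau$. Thus $S^nA'$ solves a linear recurrence with characteristic polynomial $p$ and right-hand side $O(\theta^{(m+1)n})$. This gives the bound on $A'$.

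A nonzero element of $\bigoplus_{|\mu|\ge\tau}V_\mu$ cannot obey that bound, since it lies in a finite-dimensional invariant space on which all eigenvalues have modulus at least $\tau$. This proves uniqueness, and shows that the entries of $\Psi$ span $\bigoplus_{|\mu|\ge\tau}V_\mu$.
\end{proof}

The components $A_\mu$ do not depend on $\tau$. The proof also shows that $A_\mu\ne0$ exactly when some jet of $A$ has a nonzero spectral component for the eigenvalue $\mu$.

\subsection{The rate of a function}

We define the {\em rate} of $A\in\mathcal R$ by
$$\chi(A)=\max\{|\mu|:A_\mu\ne0\},$$
with $\chi(A)=0$ if all components vanish. Nonzero constants have rate $1$. The rate of a vector is the largest rate of its entries.

\begin{lemma}\label{le:ae}
For each $A\in\mathcal R$, we have $|A(\xx_n)|\doteq\chi(A)^n$ for almost every $\xx_0$ in some neighborhood of $\sss$.
\end{lemma}

\begin{proof}
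The upper bound, and the case $\chi(A)=0$, follow from Lemma \ref{le:split}. Let $\tau=\chi(A)>0$. Write $A=\psi+A'$, where $0\ne\psi\in V=\bigoplus_{|\mu|=\tau}V_\mu$ and $\chi(A')<\tau$. It suffices to bound $|\psi(\xx_n)|$ from below.

Choose $m\ge1$ with $\theta^{m+1}<\tau$. By Lemma \ref{le:split}, $V$ is finite-dimensional and
$$\|g\|_V=\max_{0\le j\le m}\ \max_{\|\vv\|=1}|\partial^j_{\vv}g(\sss)|$$
is a norm on it. Derivatives of order at most $m+1$ are uniformly bounded on the unit sphere of $V$. Hence there is a ball $B'$ about $\sss$ with the following property: if $\|g\|_V=1$, then, for some $j\le m$ and some unit vector $\vv$, the real or the imaginary part of $\partial_{\vv}^jg$ has modulus at least $1/2$ throughout $B'$. Apply Theorem \ref{th:vdc} on the lines parallel to $\vv$, and then Fubini's theorem. For $\eta<1/2$, we obtain
$$\operatorname{meas}\{\xx\in B':|g(\xx)|\le\eta\}\le C\eta^{1/m},$$
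with $C$ independent of $g$. (If $j=0$, the set is empty.)

Take $g=S^n\psi/\|S^n\psi\|_V$ and $\eta=n^{-2m}$. By the Borel--Cantelli lemma, almost every $\xx_0\in B'$ satisfies $|\psi(\xx_n)|>n^{-2m}\|S^n\psi\|_V$ for all large $n$. Finally, $\|S^n\psi\|_V\doteq\tau^n$, because all eigenvalues of $S$ on $V$ have modulus $\tau$.
\end{proof}

Applying the lemma to finitely many functions at a time, we see that
\begin{equation}\label{eq:val}
\begin{gathered}
\chi(A_1A_2)=\chi(A_1)\chi(A_2),\qquad\chi(A_1+A_2)\le\max\{\chi(A_1),\chi(A_2)\},\\
\chi(SA)=\chi(\overline A)=\chi(A).
\end{gathered}
\end{equation}
The functions of rate zero therefore form a prime ideal. Let $\F$ be the field of fractions of the quotient of $\mathcal R$ by this ideal. Then $\chi$, $S$, and conjugation extend to $\F$, and \eqref{eq:val} persists. Lemma \ref{le:ae} extends to every quotient of functions whose denominator has positive rate. In particular, equivalence of norms gives
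\begin{equation}\label{eq:pos}
\chi(\langle\yy,\yy\rangle)=\chi(\yy)^2
\end{equation}
for vectors $\yy$ over $\F$ and any positive definite form with constant coefficients.

The next two facts will be used repeatedly. The first is what keeps the extrapolation coefficients under control.

\begin{lemma}\label{le:two}
\begin{enumerate}
\item If $a\in\F$ and $\chi(a)\ne1$, then $\chi(\Delta a)=\chi(a)$.
\item If $\yy_l\in\F^N$ and $\chi(\yy_1\wedge\cdots\wedge\yy_j)=\prod_l\chi(\yy_l)>0$, then $\chi(\sum_lc_l\yy_l)=\max_l\chi(c_l)\chi(\yy_l)$ for all $c_l\in\F$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\em Part 1.} We have $\chi(\Delta a)\le\chi(a)$. If the inequality is strict, then $a\neq0$ and $\chi(Sa/a-1)<1$. For a representative of $a$ and almost every $\xx_0$ near $\sss$, we then have $a(\xx_{n+1})/a(\xx_n)\to1$. Hence $\chi(a)=\lim|a(\xx_n)|^{1/n}=1$, a contradiction.

{\em Part 2.} The inequality $\le$ follows from \eqref{eq:val}. For the reverse, take the exterior product of the sum with all the $\yy_i$ except $\yy_l$.
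\end{proof}

\subsection{The exponents and the saturation index}

Put $\ee(\xx)=\xx-\sss$, $\uu=\Delta\ee$, and $\ww=\Delta\uu$, so that $(S^l\uu)(\xx_n)=\uu_{n+l}$.

We call $\mu$ an {\em exponent} if $\ee_\mu\ne\oo$. Its {\em multiplicity} is the least $p$ with $(S-\mu)^p\ee_\mu=\oo$. Thus the exponents are the numbers in the expansion
$$\xx_n\sim\sss+\sum_\mu\boldsymbol p_\mu(n)\mu^n,$$
where $\boldsymbol p_\mu$ is a vector polynomial, depending on $\xx_0$, of degree less than the multiplicity of $\mu$. Each exponent is a nonempty product of eigenvalues of $\FF$. (If $\K=\C$, note that the holomorphic jets form an invariant subspace.) In particular, $|\mu|\le\rho$, and $\uu$ has the same exponents and multiplicities as $\ee$.

List the exponents with multiplicity as $|\mu_1|\ge|\mu_2|\ge\cdots$, and continue the list with zeros if it is finite. By definition,
\begin{equation}\label{eq:newton}
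\chi(N_l\ee)=\chi(N_l\uu)=|\mu_{l+1}|,\qquad N_l=\prod_{j=1}^l(S-\mu_j).
\end{equation}

Next, set $D_0=1$ and
$$D_j=\chi(\uu\wedge S\uu\wedge\cdots\wedge S^{j-1}\uu),\qquad\delta_j=D_j/D_{j-1},$$
with $\delta_j=0$ if $D_{j-1}=0$. By Lemma \ref{le:ae}, the positive $\delta_j$ are the decay rates of the diagonal entries $r_{j-1,j-1}$ in the weighted QR factorization used in \cite{Si17}. Finally, we define the {\em saturation index} $\kappa\le N$ and the {\em saturation level} $\sigma$ by
$$\kappa=\max\{j\ge0:\ \delta_i=|\mu_i|>0\text{ for all }1\le i\le j\},\qquad\sigma=|\mu_{\kappa+1}| .$$
None of these quantities depends on $\xx_0$ or $\MM$.

\section{Convergence of MPE and RRE}\label{se3}

An {\em operator} of order at most $k$ is an expression $\Gamma=\sum_{l=0}^k\gamma_lS^l$ with $\gamma_l\in\F$. It acts on vectors entrywise, and $\Gamma1=\sum_l\gamma_l$. Put $\chi(\Gamma)=\max_l\chi(\gamma_l)$, so that $\chi(\Gamma\yy)\le\chi(\Gamma)\chi(\yy)$. We call $\Gamma$ {\em tame} if $\chi(\Gamma)\le1$. Products of tame operators are tame. If $\Gamma1=0$, then $\Gamma=\sum_l\gamma_l(S^l-1)=L\Delta$ with $L$ of order less than $k$.

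\subsection{An elimination process}

For $b\in\F$ with $0<\chi(b)<1$, define the first-order operator $E_b$ by
$$E_by=\frac{b\,Sy-(Sb)\,y}{b-Sb}=\frac{b\,(Sb)}{b-Sb}\,\Delta\Big(\frac yb\Big).$$
This is the basic step of the E-algorithm of H{\aa}vie \cite{Ha} and Brezinski \cite{Br}. Clearly, $E_b1=1$ and $E_bb=0$. By part 1 of Lemma \ref{le:two}, both coefficients of $E_b$ have rate $1$, and
\begin{equation}\label{eq:keep}
\chi(E_by)=\chi(y)\quad\text{if }\chi(y)\ne\chi(b).
\end{equation}

We use this step with pivoting, in the spirit of \cite{JS99}. Let $G_0=1$. As long as $G_{l-1}\uu\ne\oo$, let $b_l$ be an entry of $G_{l-1}\uu$ of largest rate, and put $G_l=E_{b_l}G_{l-1}$. By induction, $\chi(b_l)\le\chi(\uu)<1$, and $G_l$ is a tame operator of order $l$ with $G_l1=1$ whose leading coefficient has rate $1$.

\begin{lemma}\label{le:elim}
We have $\delta_1\ge\delta_2\ge\cdots$ and $\delta_j\le|\mu_j|$. If $\delta_k>0$, then $G_0,\ldots,G_k$ are defined and the following hold.
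\begin{enumerate}
\item $\chi(G_l\uu)=\delta_{l+1}$ for $l\le k$. Every operator of order at most $k$ can be written as $\Gamma=\sum_{l=0}^kc_lG_l$, and then
\begin{equation}\label{eq:orth}
\chi(\Gamma\uu)=\max_l\chi(c_l)\delta_{l+1}\ge\delta_{k+1}\chi(\Gamma).
\end{equation}
\item Let $\UU=[\,\uu\,|\cdots|\,S^{k-1}\uu\,]$ and $\WW=[\,\ww\,|\cdots|\,S^{k-1}\ww\,]$. All their $k\times k$ minors have rate at most $D_k$. If $J$ is the set of the first $k$ pivot positions, then $(G_k\uu)_J=\oo$ and $\chi(\det\UU_J)=\chi(\det\WW_J)=D_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since the leading coefficients have rate $1$, we have $D_j=\chi(G_0\uu\wedge\cdots\wedge G_{j-1}\uu)$ whenever $G_{j-1}$ is defined. If $G_{j-1}\uu=\oo$, this is zero. Otherwise it is at most $\chi(b_1)\cdots\chi(b_j)$. An entry that has been eliminated stays zero, so the minor on the pivot rows is triangular with diagonal $b_1,\ldots,b_j$. Hence $D_j=\chi(b_1)\cdots\chi(b_j)$. In both cases $\chi(G_{j-1}\uu)=\delta_j$, and monotonicity follows from the tameness of $E_b$.

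The equality in \eqref{eq:orth} is part 2 of Lemma \ref{le:two}, with $G_k\uu$ omitted if it vanishes. The inequality holds because $\chi(\Gamma)\le\max_l\chi(c_l)$. Taking $\Gamma=N_{j-1}$ and using \eqref{eq:newton}, we get $\delta_j\le|\mu_j|$.

It remains to treat $\WW$. We have $G_{l+1}-G_l=L_l\Delta$, where $L_l$ has order $l$ and a leading coefficient of rate $1$. So, up to a factor of rate $1$, the $k\times k$ minors of $\WW$ are those of the matrix with columns $(G_{l+1}-G_l)\uu$, $0\le l<k$. These columns have rates at most $\delta_{l+1}$, which gives the upper bound. On the rows $J$, the vector $G_k\uu$ vanishes, so that minor equals $\pm b_1\cdots b_k$.
\end{proof}

It follows that either $\sigma=0$ or $\delta_{\kappa+1}<\sigma$, and that
\begin{equation}\label{eq:R}
R_k:=|\mu_{\min(k,\kappa)+1}|=\max\{\delta_{k+1},\sigma\}.
\end{equation}

\subsection{From $\Gamma\uu$ to the error $\Gamma\ee$}

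Let $\uu'$ and $\ee'$ be the sums of the components $\uu_\mu$ and $\ee_\mu$ with $|\mu|>\sigma$. Then $\uu-\uu'$ and $\ee-\ee'$ have rate at most $\sigma$.

\begin{lemma}\label{le:lead}
For every operator $\Gamma$ and every $\pi\in\C[z]$, we have $\chi(\Gamma\pi(S)\uu')\le\chi(\Gamma\uu')$. Consequently, if $\Gamma$ is tame,
\begin{equation}\label{eq:upper}
\chi(\Gamma\ee)\le\max\{\chi(\Gamma\uu),\sigma\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $i\le\kappa$ be the number of exponents of modulus greater than $\sigma$, counted with multiplicity. If $i=0$, both claims are trivial. Otherwise, consider the $i$ vectors $\ppsi_{\mu,a}=(S-\mu)^a\uu_\mu$, where $|\mu|>\sigma$ and $a$ is less than the multiplicity of $\mu$. We have $\chi(\ppsi_{\mu,a})=|\mu|$.

The exterior product of $N_0\uu,\ldots,N_{i-1}\uu$ has rate $D_i=|\mu_1\cdots\mu_i|$. By \eqref{eq:newton}, this is the product of the rates of the factors. Replacing $\uu$ by $\uu'$ changes each factor by a vector of strictly smaller rate, so the rate of the product is unchanged. The $N_l\uu'$ are combinations of the $\ppsi_{\mu,a}$ with constant coefficients. Hence the exterior product of the $\ppsi_{\mu,a}$ also has rate $|\mu_1\cdots\mu_i|$, and part 2 of Lemma \ref{le:two} applies to them.

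Write $\Gamma(z)=\sum_l\gamma_lz^l$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\Gamma\yy=\sum_{a\ge0}\frac{\Gamma^{(a)}(\mu)}{a!}(S-\mu)^a\yy\qquad\text{for }\yy\in V_\mu^N .
\end{equation}
Therefore $\chi(\Gamma\uu')=\max_{\mu,a}|\mu|\,\chi(\Gamma^{(a)}(\mu))$, over the $i$ pairs above. The operator $\Gamma\pi(S)$ corresponds to the polynomial $\Gamma(z)\pi(z)$, so the first claim follows from Leibniz's rule.

Since $1$ is not an exponent, $\ee'=\pi(S)\uu'$ for some $\pi$. Thus $\chi(\Gamma\ee')\le\chi(\Gamma\uu')$. For tame $\Gamma$, removing the primes changes each side by a vector of rate at most $\sigma$, and \eqref{eq:upper} follows.
\end{proof}

The next lemma shows that the term $\sigma$ in \eqref{eq:upper} cannot be dropped.

\begin{lemma}\label{le:sat}
Let $\sigma>0$, and let $\Gamma$ be tame, of order at most $\kappa$, with $\Gamma1=1$. Then $\max\{\chi(\Gamma\ee),\chi(\Gamma\uu)\}\ge\sigma$.
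\end{lemma}

\begin{proof}
Note that $\kappa\ge1$, since $\delta_1=|\mu_1|>0$. Call a vector {\em small} if its rate is less than $\sigma$, and suppose that $\Gamma\ee$ and $\Gamma\uu$ are small. The operator $\sum_l(\Delta\gamma_l)S^l$ annihilates $1$, so it equals $L\Delta$ with $L$ of order less than $\kappa$. The product rule for $\Delta$ gives
\begin{equation}\label{eq:prod}
\Delta(\Gamma S^p\ee)=LS^{p+1}\uu+\Gamma S^p\uu,\qquad p=0,1,\ldots\,.
\end{equation}
Taking $p=0$, we see that $LS\uu$ is small. The vector $S\uu$ has the same numbers $D_j$ as $\uu$, so the inequality in \eqref{eq:orth} holds for it too. Hence $\delta_\kappa\chi(L)<\sigma\le\delta_\kappa$, that is, $\chi(L)<1$.

It follows that $LS^{p+1}(\uu-\uu')$ is small for all $p$. In particular, $LS\uu'$ is small, and by Lemma \ref{le:lead} so is every $LS^{p+1}\uu'$. Thus every $LS^{p+1}\uu$ is small.

Now, if $\Gamma S^p\ee$ is small, then so is $\Gamma S^p\uu$ by \eqref{eq:prod}, and so is their sum $\Gamma S^{p+1}\ee$. By induction, $\Gamma\pi(S)\ee$ is small for every $\pi\in\C[z]$.

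Let $\mu$ be an exponent of multiplicity $q$ with $|\mu|\ge\sigma$, and let $j<q$. By Hermite interpolation, we can choose $\pi$ so that $\pi(S)\ee-(S-\mu)^j\ee_\mu$ is small. Since $\Gamma$ is tame, $\Gamma(S-\mu)^j\ee_\mu$ is small, and hence has rate less than $|\mu|$. Use \eqref{eq:taylor} with $j=q-1,q-2,\ldots,0$ in turn. This gives $\chi(\Gamma^{(a)}(\mu))<1$ for $a=0,1,\ldots,q-1$.

We have obtained at least $\kappa+1$ Hermite data for $\Gamma(z)$, all of rate less than $1$. As $\Gamma(z)$ has degree at most $\kappa$, its value at $1$ is a combination of these data with constant coefficients. This contradicts $\Gamma1=1$.
\end{proof}

\begin{lemma}\label{le:err}
Let $\delta_k>0$. Let $\Gamma$ have order at most $k$, with $\Gamma1=1$ and $\chi(\Gamma\uu)\le\delta_{k+1}$. Then
$$\chi(\Gamma)=1,\qquad\chi(\Gamma\uu)=\delta_{k+1},\qquad\delta_{k+1}\le\chi(\Gamma\ee)\le R_k .$$
Moreover, $\chi(\Gamma\ee)=R_k$ if $\Gamma=G_k$, or $k\le\kappa$, or $\delta_k>\delta_{k+1}$.
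\end{lemma}

\begin{proof}
Write $\Gamma=\sum_lc_lG_l$. Then $\sum_lc_l=1$, and \eqref{eq:orth} gives
\begin{equation}\label{eq:c}
\chi(c_l)\le\delta_{k+1}/\delta_{l+1}\le1\quad\text{for }l<k.
\end{equation}
Hence $\chi(c_k)\le1$ as well, and $\Gamma$ is tame. Since $\Gamma1=1$, we have $\chi(\Gamma)=1$. Now \eqref{eq:orth} gives $\chi(\Gamma\uu)=\delta_{k+1}$, and \eqref{eq:upper} gives $\chi(\Gamma\ee)\le R_k$.

The composition $\Delta\Gamma$ annihilates $1$, so $\Delta\Gamma=L\Delta$ with $L$ of order at most $k$. If $l$ is the least index with $\chi(\gamma_l)=1$, then the coefficient $S\gamma_{l-1}-\gamma_l$ of $\Delta\Gamma$ has rate $1$; here $\gamma_{-1}=0$. Thus $\chi(L)\ge1$, and
$$\chi(\Gamma\ee)\ge\chi(\Delta\Gamma\ee)=\chi(L\uu)\ge\delta_{k+1}.$$
By \eqref{eq:R}, this completes the proof if $k<\kappa$ or $\sigma=0$.

Let $k\ge\kappa$ and $\sigma>0$. Then $\chi(G_\kappa\uu)=\delta_{\kappa+1}<\sigma$, so Lemma \ref{le:sat} and \eqref{eq:upper} give $\chi(G_\kappa\ee)=\sigma$. All later pivots have rate less than $\sigma$. By \eqref{eq:keep},
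$$\chi(G_l\ee)=\sigma\quad\text{for }\kappa\le l\le k .$$
This settles the case $\Gamma=G_k$.

Finally, let $\delta_k>\delta_{k+1}$, which is automatic if $k=\kappa$. By \eqref{eq:c}, $\chi(c_l)<1$ for $l<k$, so $\chi(c_k)=1$. Consider $\Gamma\ee=\sum_lc_lG_l\ee$. For $l<\kappa$, we have $\chi(G_l\ee)\le\delta_{l+1}$ by \eqref{eq:upper}, so the $l$th term has rate at most $\delta_{k+1}<\sigma$. The terms with $\kappa\le l<k$ also have rate less than $\sigma$. The last term has rate $\sigma$, and hence so does the sum.
\end{proof}

\subsection{Main results}

\begin{theorem}\label{th:main}
Let $\ff$ satisfy the assumptions of Section \ref{se2}, let $k\ge1$ with $\delta_k>0$, and put $R_k=|\mu_{\min(k,\kappa)+1}|$. There is a proper real algebraic subset $\mathcal E_k$ of the hermitian matrices in $\K^{N\times N}$, empty if $\delta_k>\delta_{k+1}$, with the following property. For each weight $\MM$ and almost every $\xx_0$ in some neighborhood of $\sss$:
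\begin{enumerate}
\item RRE is uniquely defined for all large $n$, and
\begin{equation}\label{eq:main}
\sum_{i=0}^k|\gamma_i|\le n^{O(1)},\qquad\phi_{n,k}\doteq\delta_{k+1}^n,\qquad\|\sss_{n,k}-\sss\|\doteq R^n .
\end{equation}
Here $R$ is independent of $\xx_0$ and $\delta_{k+1}\le R\le R_k<1$. If $k\le\kappa$ or $\MM\notin\mathcal E_k$, then $R=R_k$.
\item If $\MM\notin\mathcal E_k$, then MPE exists for all large $n$ and satisfies \eqref{eq:main} with $R=R_k$.
\item If $\delta_k>\delta_{k+1}$, then
$$\limsup_{n\to\infty}\|\sss^\RRE_{n,k}-\sss^\MPE_{n,k}\|^{1/n}\le\frac{\delta_{k+1}}{\delta_k}\,R_k .$$
\end{enumerate}
\end{theorem}

\begin{proof}
Write an operator of order at most $k$ with $\Gamma1=1$ as $\Gamma=1+\sum_{l<k}\xi_lS^l\Delta$. Then $\Gamma\ee=\ee+\UU\xxi$ and $\Gamma\uu=\uu+\WW\xxi$. The normal equations of the two methods are
\begin{equation}\label{eq:normal}
\VV^*\MM(\uu+\WW\xxi)=\oo,\qquad\VV=\WW\text{ for RRE},\quad\VV=\UU\text{ for MPE},
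\end{equation}
with all functions evaluated at $\xx_n$. By Cramer's rule, the quantities in \eqref{eq:main} are obtained by evaluating at $\xx_n$ finitely many quotients of smooth functions with denominator
$$Z(\MM)=\det(\VV^*\MM\WW).$$
By Lemma \ref{le:ae}, it suffices to show that $Z(\MM)\ne0$ in $\F$, and to find the rates of $\Gamma$, $\Gamma\uu$, and $\Gamma\ee$ for the solution of \eqref{eq:normal} over $\F$. Applying \eqref{eq:pos} to exterior products and using Lemma \ref{le:elim}, we have
\begin{equation}\label{eq:gram}
\chi(\det\UU^*\MM\UU)=\chi(\det\WW^*\MM\WW)=D_k^2>0
\end{equation}
for every weight $\MM$.

\medskip\noindent{\em RRE with any weight.}
By \eqref{eq:gram}, $Z(\MM)\neq0$. The vector $\Gamma\uu-G_k\uu$ lies in the column space of $\WW$, so $\langle\Gamma\uu,\Gamma\uu\rangle=\langle\Gamma\uu,G_k\uu\rangle$. By \eqref{eq:pos}, $\chi(\Gamma\uu)\le\chi(G_k\uu)=\delta_{k+1}$. Lemma \ref{le:err} now gives part 1, except for the equality $R=R_k$ when $k>\kappa$ and $\delta_k=\delta_{k+1}$.

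\medskip\noindent{\em A criterion for MPE.}
By \eqref{eq:gram}, there is a unique operator $C$ of order $k$ with leading coefficient $1$ and $\UU^*\MM\,C\uu=\oo$. Then $\UU^*\MM(S\UU)$ is $\UU^*\MM\UU$ times the companion matrix of $C(z)$. Since $\WW=S\UU-\UU$, the determinant for MPE is
\begin{equation}\label{eq:C1}
Z(\MM)=(-1)^k(C1)\det\UU^*\MM\UU .
\end{equation}
Let $g$ be the leading coefficient of $G_k$. The vector $C\uu-g^{-1}G_k\uu$ lies in the column space of $\UU$, so $\chi(C\uu)\le\delta_{k+1}$ as before. Consequently, if $\chi(C1)=1$, then $Z(\MM)\ne0$ and Lemma \ref{le:err} applies to the MPE operator $\Gamma=(C1)^{-1}C$.

\medskip\noindent{\em The case $\delta_k>\delta_{k+1}$.}
Write $C=\sum_lc_lG_l$. Then $\chi(c_k)=\chi(g^{-1})=1$, while $\chi(c_l)<1$ for $l<k$ by \eqref{eq:orth}. Thus $C1=\sum_lc_l$ has rate $1$, and parts 1 and 2 hold with $\mathcal E_k$ empty.

By Theorem \ref{th:sidi},
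$$\sss^\RRE_{n,k}-\sss^\MPE_{n,k}=t\,(\sss^\RRE_{n,k-1}-\sss^\MPE_{n,k}).$$
Apply part 1 with orders $k$ and $k-1$; for order $0$, where $\sss_{n,0}=\xx_n$, it is just Lemma \ref{le:ae}. We find that $t^{1/n}\to(\delta_{k+1}/\delta_k)^2$, and that the second factor decays at a rate at most $R_{k-1}$. By \eqref{eq:R}, $(\delta_{k+1}/\delta_k)R_{k-1}\le R_k$. This proves part 3.

\medskip\noindent{\em The case $\delta_k=\delta_{k+1}$.}
Let $Q(\MM)$ be a polynomial in the real parameters of a hermitian matrix, with coefficients in $\F$ or $\F^N$. We claim that $\chi(Q(\MM))$ takes its maximal value for all $\MM$ outside a proper algebraic set. This is trivial if $Q=0$. Otherwise, let $\tau>0$ be the largest rate of a coefficient, so that $\chi(Q(\MM))\le\tau$ always. Choose a linear functional on the complex vector space $\{\chi\le\tau\}/\{\chi<\tau\}$ that does not annihilate all the coefficients. It turns $Q$ into a nonzero complex polynomial, and $\chi(Q(\MM))=\tau$ wherever that polynomial does not vanish.

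Apply the claim, for each of the two methods, to $Z(\MM)$ and to
$$\yy(\MM)=Z(\MM)\ee-\UU\operatorname{adj}(\VV^*\MM\WW)\VV^*\MM\uu .$$
Note that $\Gamma\ee=\yy(\MM)/Z(\MM)$ when $Z(\MM)\ne0$. Let $\mathcal E_k$ be the union of the four exceptional sets.

Let $\MM_0$ be the diagonal projector onto the pivot positions $J$. By Lemma \ref{le:elim} and the Cauchy--Binet formula,
$$\chi(Z(\MM))\le D_k^2=\chi(Z(\MM_0))\quad\text{for all hermitian }\MM .$$
For $\MM_0$, the equations \eqref{eq:normal} say that $(\Gamma\uu)_J=\oo$, and their solution is $G_k$. Hence $\chi(\yy(\MM_0))=D_k^2R_k$ by Lemma \ref{le:err}.

For $\MM\notin\mathcal E_k$, we conclude that $\chi(Z(\MM))=D_k^2$ and $\chi(\Gamma\ee)\ge R_k$ for both methods. By \eqref{eq:gram} and \eqref{eq:C1}, $\chi(C1)=1$. Thus Lemma \ref{le:err} applies to both methods, and it supplies the reverse inequality and the remaining assertions.
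\end{proof}

\noindent{\bf Remarks.}
\begin{enumerate}
\item Suppose that $\ff$ is smooth on the basin of attraction of $\sss$ and that $\det\ff'\ne0$ almost everywhere. Then preimages of null sets are null, so the theorem holds for almost every $\xx_0$ in the whole basin.
\item For every weight, MPE of some order $j\le k$ attains the rate $R_k$. Take the largest $j\le k$ with $\delta_j>\delta_{k+1}$, or $j=0$ if there is none. Then $\delta_{j+1}=\delta_{k+1}$, so $R_j=R_k$ and no weight is exceptional for the order $j$.
\end{enumerate}

\subsection{Implications of Theorem \ref{th:main}}

Let $\MM\notin\mathcal E_k$ and let $\xx_0$ be as in the theorem. Since $\II-\FF$ is nonsingular, the true residual $\ff(\sss_{n,k})-\sss_{n,k}$ decays at the same rate as the error.

The expectation of \cite{Si17} that MPE and RRE behave alike is therefore correct for the true errors. If $\delta_k>\delta_{k+1}$ and $R_k>0$, the two error {\em vectors} even agree up to an exponentially small relative difference.

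The estimate $\phi_{n,k}$, on the other hand, has the correct rate only if $k<\kappa$ or $\sigma=0$. Otherwise the error decays like $\sigma^n$, whatever the order $k\ge\kappa$, while $\phi_{n,k}$ decays strictly faster. For example, let
$$\ff(x,y,z)=(x/2+x^2,\ y/5,\ z/7).$$
The exponents are $\frac12,\frac14,\frac15,\frac17,\frac18,\ldots$\,, and \eqref{eq:keep} gives $(\delta_1,\delta_2,\delta_3)=(\frac12,\frac15,\frac17)$. Thus $\kappa=1$. For every weight and $k=1,2,3$, both methods have error $\doteq4^{-n}$, whereas $\phi_{n,1}\doteq5^{-n}$, $\phi_{n,2}\doteq7^{-n}$, and $\phi_{n,3}=0$.

\section{Connection with the linear theory, counterexamples, and concluding remarks}\label{se4}

\subsection{The rates in terms of the Jacobian}

Let $\lambda_1,\lambda_2,\ldots$ be the roots of the minimal polynomial of $\FF$, listed with multiplicity by decreasing modulus and continued with zeros.

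\begin{theorem}\label{th:jac}
Let $\ff$ satisfy the assumptions of Section \ref{se2}.
\begin{enumerate}
\item If $\lambda_k\ne0$, then $\delta_k>0$. If $\ff$ is analytic and $\FF$ is nonsingular, then $\delta_k>0$ unless $\uu_0,\ldots,\uu_{k-1}$ are linearly dependent for every $\xx_0$ near $\sss$.
\item If $\delta_k>0$, then $|\lambda_{k+1}|\le R_k\le\max\{|\lambda_{k+1}|,|\lambda_1|^2\}$.
\item Fix $\FF$ with $N$ nonzero eigenvalues whose products $\lambda^\alpha$, $\alpha\in\mathbb N_0^N$, are pairwise distinct. There is a nonzero polynomial in finitely many higher Taylor coefficients of $\ff$ such that, where it does not vanish, $\kappa=N$ and, for every $k\le N$, $R_k$ is the $(k+1)$st largest of the numbers $|\lambda^\alpha|$, $\alpha\ne0$, counted with repetition.
\end{enumerate}
\end{theorem}

\begin{proof}
{\em Proof of part 1:} Let $A=\uu\wedge\cdots\wedge S^{k-1}\uu$. The $k$-jet of $S^nA$ is the homogeneous polynomial $Q(\FF^n\xx)$, where $Q(\xx)=\bigwedge_{l<k}\FF^l(\FF-\II)\xx$. Choose $\xx\in\C^N$ whose minimal polynomial with respect to $\FF$ is $\prod_{j\le k}(z-\lambda_j)$. Then
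$$Q(\FF^n\xx)=(\lambda_1\cdots\lambda_k)^nQ(\xx)\ne0 .$$
So the jet of $A$ has a component for a nonzero eigenvalue, and $D_k>0$. In the analytic case, $A\not\equiv0$ has a nonzero jet, and $S$ is invertible on jets when $\FF$ is nonsingular. Again $D_k>0$.

\medskip\noindent{\em Proof of part 2:} The $1$-jet of $N_k\ee$ is $\prod_{j\le k}(\FF-\mu_j\II)\xx$. If $\lambda_{k+1}\ne0$, a monic polynomial of degree $k$ in $\FF$ cannot vanish on all the generalized eigenspaces with $|\lambda|\ge|\lambda_{k+1}|$. By \eqref{eq:newton}, $R_k\ge|\mu_{k+1}|\ge|\lambda_{k+1}|$.

For any polynomial $p$, the function $p(S)\ee-p(\FF)\ee$ is $O(\|\ee\|^2)$, so its rate is at most $\rho^2$. Take for $p$ the minimal polynomial of $\FF$. It follows that every exponent of modulus greater than $\rho^2$ is a root of $p$ of at least the same multiplicity. Hence
$$\delta_{k+1}\le|\mu_{k+1}|\le\max\{|\lambda_{k+1}|,\rho^2\}.$$
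Now take $p(z)=z-1$ and apply the tame operator $G_k$. We find that $G_k\uu-(\FF-\II)G_k\ee$ has rate at most $\rho^2$. Therefore $R_k=\chi(G_k\ee)\le\max\{\delta_{k+1},\rho^2\}$.

\medskip\noindent{\em Proof of part 3:} There is a formal series $\Phi(t)=\sum_{\alpha\ne0}\vv_\alpha t^\alpha$ with $\ff(\Phi(t))=\Phi(\lambda_1t_1,\ldots,\lambda_Nt_N)$, whose linear coefficients are fixed eigenvectors of $\FF$. Indeed, for $|\alpha|\ge2$, this equation says that $(\lambda^\alpha\II-\FF)\vv_\alpha$ equals the corresponding Taylor coefficient of $\ff$ in the eigenvector coordinates, plus a polynomial in coefficients of lower order. Up to any fixed order, this is a polynomial bijection between complex Taylor coefficients and the $\vv_\alpha$ with $|\alpha|\ge2$. A nonzero polynomial cannot vanish for all real values of its variables, so it suffices to find a suitable nonzero polynomial in the $\vv_\alpha$.

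In the coordinates $t$, the operator $S$ multiplies $t^\alpha$ by $\lambda^\alpha$. Thus the exponents are the $\lambda^\alpha$ with $\vv_\alpha\ne\oo$, and they are simple. Let $\alpha_1,\ldots,\alpha_{N+1}$ give the $N+1$ largest moduli, in decreasing order. The coefficient of $t^{\alpha_1+\cdots+\alpha_N}$ in $\det[\,\uu\,|\cdots|\,S^{N-1}\uu\,]$ is
$$P=\sum\ \prod_i(\lambda^{\beta_i}-1)\prod_{i<j}(\lambda^{\beta_j}-\lambda^{\beta_i})\ \det[\,\vv_{\beta_1}\,|\cdots|\,\vv_{\beta_N}\,],$$
summed over the sets of $N$ distinct nonzero indices with $\sum_i\beta_i=\sum_{i\le N}\alpha_i$.

To see that $P\not\equiv0$, assign to the nonlinear indices among $\alpha_1,\ldots,\alpha_N$, one each, the eigenvectors whose linear indices are absent from that list. Set all other nonlinear $\vv_\alpha$ equal to zero. The term of $\{\alpha_1,\ldots,\alpha_N\}$ is then nonzero. Any other set with a nonzero determinant arises from this one by replacing nonlinear indices by linear ones. It has smaller total degree, and so does not occur in $P$.

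Multiply $P$ by one entry of each of $\vv_{\alpha_1},\ldots,\vv_{\alpha_{N+1}}$, choosing entries that are not identically zero. Where this product is nonzero, $|\mu_j|=|\lambda^{\alpha_j}|$ for $j\le N+1$, and $D_N\ge|\mu_1\cdots\mu_N|$. Since $\delta_j\le|\mu_j|$, this forces $\kappa=N$.
\end{proof}

\noindent{\bf Remark.} By part 2, $R_k$ equals the linear rate $|\lambda_{k+1}|$ whenever $|\lambda_{k+1}|\ge|\lambda_1|^2$. Beyond that range, neither bound need be the true rate. In the situation of part 3, if $|\lambda_2|<|\lambda_1|^{k+1}$, then $R_k=|\lambda_1|^{k+1}$. The methods then spend their degrees of freedom on the powers of $\lambda_1$. For $k\ge2$, the error is exponentially smaller than the term $\|\xx_n-\sss\|^2$ in the bound of \cite{Si20}.

\subsection{Two counterexamples}\label{sse:counter}

\begin{theorem}\label{th:counter}
In each of the following cases, the origin is an attracting fixed point at which the Jacobian has distinct nonzero eigenvalues.
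\begin{enumerate}
\item There is a quadratic polynomial map of $\R^3$ for which $\sss^\RRE_{n,3}$ and $\sss^\MPE_{n,3}$ are unbounded in $n$ for all $\xx_0$ in a dense $G_\delta$ set.
\item For every integer $r\ge1$, there is a $C^r$ map of $\R^2$ for which $\sss^\RRE_{n,2}$ and $\sss^\MPE_{n,2}$ are unbounded in $n$ for almost every $\xx_0$.
\end{enumerate}
Both statements hold for every weight.
\end{theorem}

\begin{proof}
We write $P(\zeta)=\sum_i\gamma_i\zeta^i$.

\medskip\noindent{\em Proof of part 1:} Identify $\R^3$ with $\C\times\R$. Let $0<\nu<|\lambda|^2<1$, with $\arg\lambda$ an irrational multiple of $\pi$, and put
$$\ff(z,y)=\big(\lambda z,\ \nu(y-\operatorname{Re}z^2)+\operatorname{Re}(\lambda^2z^2)\big).$$
Then $z_n=\lambda^nz_0$ and $y_n=\operatorname{Re}(\lambda^{2n}z_0^2)+\eta\nu^n$, where $\eta=y_0-\operatorname{Re}z_0^2$. Let $q(\zeta)=\sum_iq_i\zeta^i=(\zeta-\lambda)(\zeta-\overline\lambda)/|1-\lambda|^2$, and set
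$$b_n=\sum_iq_iy_{n+i}=\operatorname{Re}\big(q(\lambda^2)z_0^2\lambda^{2n}\big)+q(\nu)\eta\nu^n .$$
For $z_0\ne0$, the equations $P(1)=1$ and $\sum_i\gamma_i\uu_{n+i}=\oo$ mean that $P=q\cdot(1+\beta(\zeta-1))$ with $\Delta b_n+\beta\Delta^2b_n=0$. Thus, if $\Delta b_n$ and $\Delta^2b_n$ are nonzero, both methods are uniquely defined and give
$$\sss_{n,3}=\big(0,\ H_n/\Delta^2b_n\big),\qquad H_n=b_n\Delta^2b_n-(\Delta b_n)^2 .$$

Take a closed ball of initial vectors on which $z_0\ne0$. Uniformly on this ball,
$$|\lambda|^{-4n}H_n\to-|q(\lambda^2)|^2|z_0|^4(\operatorname{Im}\lambda^2)^2\ne0,$$
and
$$|\lambda|^{-2n}\Delta^2b_n=\operatorname{Re}\big(q(\lambda^2)(\lambda^2-1)^2z_0^2e^{2in\arg\lambda}\big)+o(1).$$
Since the rotation is irrational, the polynomial $\Delta^2b_n$ changes sign on the ball for infinitely many $n$. For large such $n$, we have $H_n\neq0$, and hence $\Delta b_n\ne0$, at its zeros. So $\|\sss_{n,3}\|$ takes arbitrarily large values near them.

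For each integer $L$, the initial vectors for which both methods give $\|\sss_{n,3}\|>L$ for some $n>L$ therefore contain an open dense set. Baire's theorem completes the proof.

\medskip\noindent{\em Proof of part 2:} Let $g$ be smooth, supported in $(-1,6)$, with $g(t)=t$ on $[0,4]$. Define $h(0)=0$ and
$$h(x)=\sum_{m\ge1}2^{-10m(r+1)}g(-\log_2|x|-10m).$$
Then $h^{(j)}(x)=O(|x|^{r+1-j})$, so $h\in C^r$ and $h'(0)=0$. Choose $0<\lambda<4^{-(r+1)}$, and put
$$\ff(x,y)=\big(x/2,\ \lambda(y-h(x))+h(x/2)\big).$$
We have $\FF=\operatorname{diag}(\frac12,\lambda)$, $x_n=2^{-n}x_0$, and $y_n=h(x_n)+\eta\lambda^n$, where $\eta=y_0-h(x_0)$. Assume that $x_0\ne0$ and $\eta\ne0$.

For each large $m$, there is an $n$ with $t=-\log_2|x_n|-10m\in[0,1)$. With $c=2^{-10m(r+1)}\asymp2^{-n(r+1)}$, we have
$$y_{n+i}=c\,(t+i)+\eta\lambda^{n+i},\qquad i=0,1,2,3 .$$
Since $c/\lambda^n\to\infty$, the vectors $\uu_n$ and $\uu_{n+1}$ are independent for large $m$. Both methods then produce the unique $P$ with $P(1)=1$ and $\sum_i\gamma_i\uu_{n+i}=\oo$, namely,
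$$P(\zeta)=(2\zeta-1)(1+\beta(\zeta-1)),\qquad c+\eta(\lambda-1)\lambda^nP(\lambda)=0 .$$
Thus $|\beta|\asymp c/\lambda^n$. The second entry of $\sss_{n,2}$ is
$$c\,(t+P'(1))+\eta\lambda^nP(\lambda)=c\beta+O(c).$$
Its modulus is of the order $(4^{-(r+1)}/\lambda)^n$, which tends to infinity.
\end{proof}

\subsection{Concluding remarks}

Theorems \ref{th:main}, \ref{th:jac}, and \ref{th:counter} answer, for the limit $n\to\infty$, the question left open in \cite{Si20}. In the $C^2$ setting of that paper, some additional hypothesis is unavoidable. For $C^\infty$ maps with $\lambda_k\ne0$, RRE needs none, apart from the exclusion of a null set of initial vectors, and that null set can be dense.

We do not know whether the conclusions stated for $\MM\notin\mathcal E_k$ can actually fail for a positive definite $\MM\in\mathcal E_k$. Our results also say nothing about cycling, in which each initial vector is produced by the method itself and cannot be assumed to be typical.

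\begin{thebibliography}{99}
\bibitem{Br} C. Brezinski. A general extrapolation algorithm. {\em Numer. Math.}, 35:175--187, 1980.
\bibitem{CJ} S. Cabay and L.W. Jackson. A polynomial extrapolation method for finding limits and antilimits of vector sequences. {\em SIAM J. Numer. Anal.}, 13:734--752, 1976.
\bibitem{CCW} A. Carbery, M. Christ, and J. Wright. Multidimensional van der Corput and sublevel set estimates. {\em J. Amer. Math. Soc.}, 12:981--1015, 1999.
\bibitem{Ed} R.P. Eddy. Extrapolating to the limit of a vector sequence. In {\em Information Linkage Between Applied Mathematics and Industry}, pages 387--396. Academic Press, 1979.
\bibitem{Ha} T. H{\aa}vie. Generalized Neville type extrapolation schemes. {\em BIT}, 19:204--213, 1979.
\bibitem{Jb} K. Jbilou. A survey of scalar and vector extrapolation. arXiv:2602.01301, 2026.
\bibitem{JS91} K. Jbilou and H. Sadok. Some results about vector extrapolation methods and related fixed-point iterations. {\em J. Comput. Appl. Math.}, 36:385--398, 1991.
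\bibitem{JS99} K. Jbilou and H. Sadok. LU implementation of the modified minimal polynomial extrapolation method for solving linear and nonlinear systems. {\em IMA J. Numer. Anal.}, 19:549--561, 1999.
\bibitem{KS} S. Kaniel and J. Stein. Least-square acceleration of iterative methods for linear equations. {\em J. Optim. Theory Appl.}, 14:431--437, 1974.
\bibitem{KR} M.D. Kvalheim and S. Revzen. Existence and uniqueness of global Koopman eigenfunctions for stable fixed points and periodic orbits. {\em Physica D}, 425:132959, 2021.
\bibitem{Me} M. Me\v{s}ina. Convergence acceleration for the iterative solution of the equations $X=AX+f$. {\em Comput. Methods Appl. Mech. Engrg.}, 10:165--173, 1977.
\bibitem{SAB} D. Scieur, A. d'Aspremont, and F. Bach. Regularized nonlinear acceleration. In {\em Advances in Neural Information Processing Systems}, pages 712--720, 2016.
\bibitem{Si86} A. Sidi. Convergence and stability properties of minimal polynomial and reduced rank extrapolation algorithms. {\em SIAM J. Numer. Anal.}, 23:197--209, 1986.
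\bibitem{Si94} A. Sidi. Convergence of intermediate rows of minimal polynomial and reduced rank extrapolation tables. {\em Numer. Algorithms}, 6:229--244, 1994.
\bibitem{Si17} A. Sidi. Minimal polynomial and reduced rank extrapolation methods are related. {\em Adv. Comput. Math.}, 43:151--170, 2017.
\bibitem{Si20} A. Sidi. A convergence study for reduced rank extrapolation on nonlinear systems. {\em Numer. Algorithms}, 84:957--982, 2020. arXiv:1807.03199.
\bibitem{SB} A. Sidi and J. Bridger. Convergence and stability analyses for some vector extrapolation methods in the presence of defective iteration matrices. {\em J. Comput. Appl. Math.}, 22:35--61, 1988.
\bibitem{SFS} D.A. Smith, W.F. Ford, and A. Sidi. Extrapolation methods for vector sequences. {\em SIAM Rev.}, 29:199--233, 1987.
\bibitem{St} S. Sternberg. Local contractions and a theorem of Poincar\'e. {\em Amer. J. Math.}, 79:809--824, 1957.
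\bibitem{TK} A. Toth and C.T. Kelley. Convergence analysis for Anderson acceleration. {\em SIAM J. Numer. Anal.}, 53:805--819, 2015.
\end{thebibliography}

\end{document}
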